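# Nearly Tight Probe Bounds for Dynamic Reranking in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we ask how much of a graph must be inspected to rerank its nodes from user feedback. Sarkar and Moore score a node by the probability that a $T$-step random walk from it hits a positive label before a negative one. They use branch and bound to find the top $k$ nodes up to a factor $1-\epsilon$. We bound the worst-case number of node probes for this task from both sides, in bounded-degree graphs with at most $k$ positive labels.

Let $\epsilon$ be small and let $T$ be at least a large constant times $\log(k/\epsilon)$. In directed graphs, deterministic algorithms need $k2^{\Theta(T)}$ probes, while randomized algorithms need $\tilde\Theta(kT/\epsilon^2)$. In undirected graphs with bounded integer weights, the answers are $\Theta(kT/\epsilon)$ and $\tilde\Theta(kT/\epsilon^{2/3})$. The lower bounds use at most two labels. The matching algorithms have no dependence on the size of the graph or on the $k$-th score, which can be exponentially small.

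**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Storage and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** reranking, random walk, harmonic function, local algorithm, lower bound

## 1. INTRODUCTION

A user of a graph search engine marks a few results as relevant or irrelevant, and expects a better list at once. The labels change with every query, so there is no time for a pass over the network. How little of it can we afford to look at?

Sarkar and Moore [16] rank a node by the probability that a $T$-step walk from it reaches a positive label before a negative label. They give two algorithms. Sampling estimates the scores of given nodes to an additive error. Branch and bound grows a neighborhood of the labels until it can certify an approximate top $k$ for the whole graph. For undirected graphs they also bound the number of nodes with score at least $\alpha$, by a quantity proportional to $T/\alpha$. This leaves the cost of the top $k$ query open, since the relevant $\alpha$ may be tiny and the graph may be directed.

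We determine this cost for graphs of bounded degree with at most $k$ positive labels. Table 1 has the results.

**Table 1: Worst-case probes for the top $k$ with slack $\epsilon$. Undirected graphs have bounded integer weights. The tilde hides a factor $\log(2k)\log(T/\epsilon)$. All entries hold for small $\epsilon$ and $T\ge C\log(k/\epsilon)$; see Theorem 4.1.**

| | Deterministic | Randomized |
|---|---|---|
| Directed | $k\,2^{\Theta((1-\epsilon)T)}$ | $\tilde\Theta(kT/\epsilon^{2})$ |
| Undirected | $\Theta(kT/\epsilon)$ | $\tilde\Theta(kT/\epsilon^{2/3})$ |

Thus no deterministic expansion rule makes branch and bound polynomial on directed graphs. Sampling, on the other hand, can do more than it was designed for. With a different estimator it finds the top $k$ of the entire graph to *relative* error, at about the cost of scoring $k$ given nodes to additive error.

Section 2 reviews earlier work and section 3 explains the difficulty. Section 4 gives the model and the main theorem. The algorithms are in section 5 and the lower bounds in section 6. Longer proofs are in the appendix.

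## 2. PREVIOUS WORK

We first discuss top $k$ search, then lower bounds, and finally the tools that we borrow.

Harmonic functions were introduced for semi-supervised learning in [23]. The neighborhood expansion of [16] descends from work on truncated hitting times [15, 17]. Wu, Jin and Zhang [21] use the absence of local optima to find exact top $k$ nodes for several walk-based measures. We use this property too. To our knowledge these methods have no worst-case bound polynomial in $k$, $T$ and $1/\epsilon$. For top $k$ personalized PageRank, the guarantees of [19, 20] depend on the graph size, the $k$-th score, or a gap between scores.

Bressan, Peserico and Pretto [7] show that error-free ranking of given nodes by PageRank can require reading almost the whole graph. Tight bounds for estimating PageRank with a constant teleportation probability appear in [4, 18], and [22] obtains $\Omega(\epsilon^{-2})$ bounds by hiding a biased coin in the graph.

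The closest result is by Cui, Wei and Yang [8]. They estimate the effective resistance of one given pair to additive error $\epsilon$, under a spectral gap $\gamma$. Their nearly tight query bound contains the term $\gamma^{-1}\epsilon^{-2/3}$. Our exponent $2/3$ comes from the same balance between exploration and sampling. Our problem differs in that no nodes are given, the error is relative, and only a set has to be returned. Our lower bound also grows linearly in $k$ with two labels and bounded degrees.

Correcting a local computation [1, 2] by forward walks is the bidirectional method; see [3] for walks of fixed length. Our moment bound is Khas'minskii's argument [12]. The iteration in section 5.3 is a finite-horizon form of the divisible sandpile [13] and of $\ell_1$-regularized PageRank [9]. The lower bounds use a change of measure familiar from bandit subset selection [11], and the splitting of a 2-lift into symmetric and antisymmetric parts [5].

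## 3. MOTIVATION

Consider a directed path into a positive label, where each node also has an edge to a dead end. For $k\le T$ the $k$-th score is $2^{-k}$. Plain sampling needs about $2^k$ walks to tell it from zero, while local computation finds it at once.

Now suppose that most walks from a node disperse into a large region and may later return. Local computation must explore much of that region to bound the return probability, while a few walks estimate it well.

A graph can contain both features at $k$ different scales. We therefore compute exactly on the nodes already ranked, and sample only the remainder. The sampling noise will then be proportional to the best score not yet ranked, however small that is.

## 4. T-STEP HARMONIC FUNCTIONS, AND THE PROBE MODEL

Consider a finite graph with weights $w(x,y)\ge0$, loops allowed. Let $d(x)=\sum_y w(x,y)>0$ and $P(x,y)=w(x,y)/d(x)$. The disjoint label sets $L_+$ and $L_-$ are given. A walk stays at the first label it meets, and *succeeds* if that label is positive. Let $f^t(x)$ be the probability of success from $x$ within $t$ steps. It is nondecreasing in $t$. The *score* is $f=f^T$, the unconditional measure of [16].

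Let $f_{(j)}$ be the $j$-th largest score of an unlabeled node. We assume that $|L_+|\le k$, that more than $k$ nodes are unlabeled, and that $f_{(k)}>0$. A *valid answer* is a set of $k$ unlabeled nodes $v$, each with

$$f(v)\ge(1-\epsilon)f_{(k+1)}.\tag{1}$$

This is the guarantee of the branch and bound algorithm in [16].

A *probe* of a node reveals its incoming and outgoing edges and their weights. Our algorithms probe only nodes they have already seen. Our lower bounds hold even if all node names are known and any node may be probed. A randomized algorithm must give a valid answer with probability at least $9/10$ on every input.

Fix a constant $\Delta\ge22$. A *directed* graph has arbitrary weights and at most $\Delta$ in-neighbors and $\Delta$ out-neighbors per node. An *undirected* graph has symmetric integer weights with $d(x)\le\Delta$. Implied constants may depend on $\Delta$. Logarithms are to base 2, and $\Lambda=\log(2k)\log(T/\epsilon)$.

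**THEOREM 4.1.** *There are absolute constants $C,\epsilon_0>0$ such that the optimal worst-case number of probes is as follows. For $0<\epsilon\le\epsilon_0$ and $T\ge C\log(k/\epsilon)$:*

*(a) Directed, randomized: $\Omega(kT/\epsilon^2)$ and $O(\Lambda kT/\epsilon^2)$.*

*(b) Undirected, randomized: $\Omega(kT/\epsilon^{2/3})$ and $O(\Lambda kT/\epsilon^{2/3})$.*

*(c) Undirected, deterministic: $\Theta(kT/\epsilon)$.*

*For $0\le\epsilon<1$, $T\ge C\log(2k)$ and $(1-\epsilon)T\ge C$:*

*(d) Directed, deterministic: $k\,2^{\Theta((1-\epsilon)T)}$.*

Part (d) also covers very weak approximations. In its range, the best ratio $1/(1-\epsilon)$ that a deterministic algorithm can guarantee with $kT^{O(1)}$ probes has order $T/\log T$.

## 5. ALGORITHMS

All our algorithms output one node at a time. Let $A$ consist of $L_+$ and the nodes output so far. For any set $S\supseteq L_+$ put

$$\theta(S)=\max_{x\notin S}f(x),$$

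with an empty maximum equal to zero. Every output will have score at least $(1-\epsilon)\theta(A)$. This implies (1), and also makes the order of the list approximately correct. In sections 5.1–5.3 we take $0<\epsilon\le1/2$ and any $T\ge1$.

### 5.1 The Sampling Scheme

Let $h_S^t(x)$ be the probability that the walk from $x$ succeeds within $t$ steps and lies in $S$ throughout, including time 0. This is the lower bound of [16], and it is computed by dynamic programming on $S$. For unlabeled $x\notin S$ and $t\ge1$ define

$$r_S^t(x)=\sum_yP(x,y)\,h_S^{t-1}(y),$$

and let $r_S^t(x)=0$ otherwise. For a walk $X_0,X_1,\dots$ put

$$Z=\sum_{s=0}^{T-1}r_S^{T-s}(X_s).$$

Our estimate $\hat f(x)$ is $h_S^T(x)$ plus the average of $Z$ over $N$ fresh walks from $x$.

**LEMMA 5.1.** *For all $x$ and $t\le T$,*

$$0\le f^t(x)-h_S^t(x)=\mathbb E_x\sum_{s=0}^{t-1}r_S^{t-s}(X_s)\le\theta(S).\tag{2}$$

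*If $\bar\theta\ge\theta(S)$ and $0<\xi\le1$, then $\Pr(|\hat f(x)-f(x)|>\xi\bar\theta)\le2e^{-N\xi^2/6}$.*

Note that $\hat f$ uses no earlier estimate. Hence errors do not accumulate down the list.

### 5.2 The Best-First Algorithm

The *frontier* $F$ is the set of unlabeled nodes outside $A$ with an edge into $A$. At most $2\Delta k$ nodes ever belong to it. Estimating all of them in every round would cost a second factor of $k$, so we use a shortlist:

$$R=\max_{x\in F}r_A^T(x),\qquad B=\{x\in F:\ r_A^T(x)\ge\epsilon R/(4T)\}.$$

**LEMMA 5.2.** *For each $t$, the maximum of $f^t$ outside $A$ is attained on $F$. Moreover,*

$$\max_Bf\ge(1-\epsilon/4)\,\theta(A),\qquad\min_Bf\ge\frac{\epsilon\,\theta(A)}{4T^2}.$$

Suppose that $\epsilon\le\eta\le1$, and that for each $A$ we can supply a set $S\supseteq A$ with $\theta(S)\le\eta\,\theta(A)$. Each estimate uses the current $S$ and $N=\lceil6(16\eta/\epsilon)^2\ln(40\Delta k^2)\rceil$ walks.

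```
1. Set A to the positive labels. Compute F, B and S.
2. Begin a phase: erase all estimates, estimate every node
   of B, and let M be the largest estimate.
3. Take the node v of B with the largest estimate.
   If that estimate is below M/2, go to step 2.
4. Output v and add it to A. Stop after k outputs.
5. Update F, B and S. Estimate the nodes of B not yet
   estimated in this phase. Go to step 3.
```

**THEOREM 5.3.** *With probability at least $9/10$, every output has score at least $(1-\epsilon)\theta(A)$, and the walks take $O(\Lambda kT\eta^2/\epsilon^2)$ steps in total.*

We abort a run that exceeds this budget. Taking $S=A$ and $\eta=1$ gives the upper bound in Theorem 4.1(a). Apart from the walks, this version needs $O(k^2T)$ arithmetic operations.

### 5.3 Neighborhoods in Undirected Graphs

In an undirected graph a moderately larger $S$ reduces the noise. Let $W=A\cup F$ and let $u^0$ be its indicator. Ignoring the labels, define

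$$u^t(x)=\begin{cases}1&x\in W,\\ \max\{0,\ (Pu^{t-1})(x)-\eta/T\}&x\notin W,\end{cases}$$

and let $S=\{x:u^T(x)>0\}$.

**LEMMA 5.4.** *In an undirected graph, $\theta(S)\le\eta\,\theta(A)$ and $|S|=O(kT/\eta)$. The set $S$ grows with $A$, and is found by probing only $S$ and its neighbors.*

So the neighborhoods of all $k$ rounds together cost $O(kT/\eta)$ probes. With $\eta=\epsilon^{2/3}$, Theorem 5.3 gives the upper bound in Theorem 4.1(b).

With $\eta=\epsilon$ no sampling is needed. We output the node of $F$ that maximizes $h_S^T$. By (2) and Lemma 5.2 its score is at least $\theta(A)-\theta(S)\ge(1-\epsilon)\theta(A)$. This gives the upper bound in (c).

### 5.4 Deterministic Search in Directed Graphs

Let $\rho=\lfloor1/(1-\epsilon)\rfloor$ and $D=\lceil T/\rho\rceil\le2(1-\epsilon)T+1$. Let $S$ consist of $A$ and all nodes reachable from $F$ in fewer than $D$ steps. We output the node $v\in F$ that maximizes $h_S^T$.

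Write $\theta_t=\max_{x\notin A}f^t(x)$, with $\theta_t=0$ for $t\le0$. A walk from $F$ takes at least $D$ steps to leave $S$, and is then outside $A$. By Lemma 5.2, for $t\le T$,

$$\theta_t\le h_S^T(v)+\theta_{t-D}.$$

Iterating gives $\theta(A)\le\rho\,h_S^T(v)\le f(v)/(1-\epsilon)$. All rounds together probe $O(k\Delta^{D})$ nodes. This is the upper bound in (d).

## 6. LOWER BOUNDS

### 6.1 The Common Skeleton

Let $b$ be the largest power of two with $5b-4\le k$, and let $J=\lfloor4k/(5b-4)\rfloor$. Since $k\le10b-5$, we have $4\le J\le20$. The *skeleton* consists of $J$ complete binary trees with $b$ leaves each, whose roots are attached to one positive label. We call its $m=Jb$ leaves *candidates*, and its other $m-J$ tree nodes *inner*. In directed graphs the skeleton edges point toward the label, and labels carry a loop.

From $J(5b/4-1)\le k<(J+1)(5b/4-1)$ we get

$$k-(m-J)\ge m/4,\qquad k+1-(m-J)<m/4+5b/4\le9m/16.$$

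Hence $m=\Theta(k)$, and we have two facts.

- **(F1)** Every answer contains at least $m/4$ nodes that are not inner.
- **(F2)** If all inner nodes and at least $9m/16$ candidates score at least $y$, then $f_{(k+1)}\ge y$.

### 6.2 Deterministic Algorithms in Directed Graphs

Let $\rho=\lceil4/(1-\epsilon)\rceil$ and $D=\lfloor T/(4\rho)\rfloor-2$. Then $D\ge(1-\epsilon)T/20-3$, which is positive for large $C$.

Each candidate $v$ moves toward the label with probability $1/\rho$. Otherwise it moves to the root of its own binary out-tree of depth $D$. It also has its own binary in-tree of depth $D$, whose root points to $v$. We call $v$ with these two trees a *gadget*.

Pair the leaves of the two trees. A pair is *open* if the out-leaf points to the in-leaf, and *closed* if the out-leaf has only a loop. A probe reveals the state of at most one pair.

For large $C$ the skeleton has depth at most $T/2$, so inner nodes score 1. A round trip through a gadget takes $2D+3\le T/(2\rho)$ steps. If all pairs are open, the walk from $v$ has at least $\rho$ chances to leave for the label in time, and

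$$f(v)\ge1-(1-1/\rho)^\rho>1/2.$$

If at least half the pairs are closed, the probability $\phi$ of ever succeeding from $v$ satisfies $\phi\le1/\rho+\phi/2$. Every node of the gadget then scores at most $2/\rho\le(1-\epsilon)/2$.

An adversary declares the first $2^{D-1}$ pairs examined in each gadget open, and later ones closed. Suppose the algorithm stops after fewer than $(3m/16)2^{D-1}$ probes. By (F1) it returns a node $x$ in some gadget. Close the unexamined pairs of that gadget, and open all other unexamined pairs.

At least $m-3m/16-1\ge9m/16$ gadgets are now entirely open, so $f_{(k+1)}>1/2$ by (F2). But $f(x)\le(1-\epsilon)/2$, and the answer is invalid. This proves Theorem 4.1(d).

### 6.3 Switching Families

The other three bounds share one argument. Each candidate owns $K$ *pockets*, and each pocket has $n$ *sites*. A pocket is either *empty*, or *filled* by switching exactly one of its sites. Every configuration of the pockets determines a graph on the same nodes and labels. Let $\mathcal D$ be the distribution that fills each pocket independently with probability $1/2$, at a uniform site.

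We call this a *switching family* with parameters $V,a>0$ and $\kappa\ge1$ if the following hold.

- **(S1)** Each node is assigned at most one site. The answer to probing the node depends only on whether that site is switched.
- **(S2)** In every configuration, inner nodes score at least $2V$, candidates score in $[V,2V]$, and other unlabeled nodes score at most $2V/3$.
- **(S3)** All candidates have the same score when all pockets are empty, and the same mean score under $\mathcal D$. The score of a candidate depends only on the pockets owned within its skeleton tree.
- **(S4)** In every configuration, filling an empty pocket at any site lowers the score of its owner by at least $a$.
- **(S5)** For each candidate $v$ there are numbers $c_p$ with $\sum_pc_p^2\le\kappa^2Ka^2$, such that changing only pocket $p$ changes $f(v)$ by at most $c_p$.

**LEMMA 6.1.** *Consider a switching family with $K\ge(200\kappa)^2$, and let $0<\epsilon\le1/4$.*

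*(i) If $5\epsilon V\le aK$, deterministic algorithms need at least $mKn/8$ probes.*

*(ii) If $\epsilon V\le a\sqrt K$, randomized algorithms need $\Omega(mKn/\kappa^2)$ probes.*

Intuitively, a deterministic algorithm must guard against all $K$ pockets acting together. A randomized one only has to resolve their typical fluctuation, of order $a\sqrt K$.

From now on $K$ is a power of two with $K\le\epsilon^{-2}$. In each application $K$ grows as $\epsilon$ decreases, so a small $\epsilon_0$ makes it exceed any required constant.

### 6.4 Randomized Algorithms in Directed Graphs

Let $n=\lfloor T/4\rfloor$. Each candidate moves with equal probability toward the label, or to the root of its own binary out-tree with $K$ leaves.

Each leaf has a pocket made of two directed paths, $x_1,\dots,x_{2n}$ and $y_1,\dots,y_{2n}$. The leaf points to $x_1$. Switching site $i$ exchanges the heads of the edges $x_{2i-1}\to x_{2i}$ and $y_{2i-1}\to y_{2i}$.

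Each $y_{2n}$ has only a loop. All nodes $x_{2n}$ feed, through a binary in-tree of depth $\lceil\log(mK)\rceil$, into one node. That node moves to the positive label with probability $1/4$, and otherwise to a negative label.

Every path to a label has length at most $T/2+O(\log(k/\epsilon))\le T$. So inner nodes score 1, a candidate with $e$ empty pockets scores $1/2+e/(8K)$, and all other unlabeled nodes score at most $1/4$. This is a switching family with $V=1/2$, $a=1/(8K)$ and $\kappa=1$.

Take the largest power of two $K\le1/(16\epsilon^2)$. Lemma 6.1(ii) gives $\Omega(kT/\epsilon^2)$ probes, which proves Theorem 4.1(a).

### 6.5 Undirected Graphs

There is a constant $\lambda>0$ such that, for each power of two $n\ge4$, some cubic graph on $n$ nodes has second smallest Laplacian eigenvalue at least $\lambda$. For large $n$ this follows from [10], and for the remaining $n$ any connected cubic graph will do. Put

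$$\beta=\frac1{3(2+1/\lambda)},$$

and let $n$ be the largest power of two with $n\le\beta T/36$. For large $C$ we have $n\ge4$, and $T/n\le72/\beta$.

We first build a base graph $H$. Start from the skeleton, with the label $o$ at depth 0 and the candidates at depth $i_0=1+\log b$. Extend its trees to complete binary trees whose leaves have depth $D$, where

$$i_1=i_0+\log K,\qquad D=i_1+\log n.$$

A pocket is the subtree of a node at depth $i_1$. It is owned by the candidate above it, and its $n$ leaves are its sites. Place the same cubic expander on the leaves of every pocket. All these edges have weight 1. Finally give every leaf a loop of weight 2. Leaves now have degree 6, and the other tree nodes have degree 3.

The input graph consists of two copies, $H^+$ and $H^-$. The node $o^+$ is positive and $o^-$ is negative. Candidates and inner nodes are those of $H^+$. Switching a site $\ell$ lowers the loops at $\ell^+$ and $\ell^-$ to weight 1, and joins these two nodes by an edge of weight 1.

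**LEMMA 6.2.** *Let $U=2^{-i_0}$. If $K$ and $T/i_1$ exceed suitable absolute constants, these graphs form a switching family with $V=0.9U$, $a=\beta U/(16K^2)$ and $\kappa=O(1)$.*

The effect of a pocket now carries two factors of $1/K$. The walk must find the pocket, and it must also climb back out against the drift of the tree. The expander lets it meet the one switched site with constant probability during its stay.

For deterministic algorithms take the largest power of two $K\le\beta/(80\epsilon)$. Lemma 6.1(i) gives $\Omega(kT/\epsilon)$ probes. For randomized algorithms take the largest power of two $K\le(\beta/(16\epsilon))^{2/3}$. Lemma 6.1(ii) gives $\Omega(kT/\epsilon^{2/3})$ probes. This completes Theorem 4.1.

## 7. CONCLUSION

We have bounded from both sides the probes needed for top $k$ reranking under the unconditional $T$-step measure in bounded-degree graphs. In the range of Theorem 4.1, randomization replaces an exponential cost in $T$ by a nearly linear one on directed graphs. On undirected graphs it saves a factor $\epsilon^{-1/3}$, up to logarithms, and no more. We have not settled the logarithmic factors or the optimal running time.

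## APPENDIX

**Proof of Lemma 5.1:** The difference $f^t(x)-h_S^t(x)$ is the probability of succeeding within $t$ steps after being outside $S$. Conditioning on the *first* time outside $S$ bounds it by $\theta(S)$. The probability of succeeding in time with $s$ as the *last* time outside $S$ is $\mathbb E_x\,r_S^{t-s}(X_s)$. Summing over $s$ gives (2).

For each integer $j\ge1$,

$$Z^j\le j!\sum_{s_1\le\dots\le s_j}\ \prod_{i=1}^j r_S^{T-s_i}(X_{s_i}).$$

Given the walk up to time $s_{j-1}$, the sum of the last factor over $s_j$ has mean at most $\theta(S)$, by (2). Repeating this gives $\mathbb EZ^j\le j!\,\bar\theta^j$. If $\bar\theta=0$ the estimate is exact.

Otherwise we use Bernstein's inequality [6, Ch. 2]. Suppose $\mathbb E|Z|^j\le j!\,\nu c^{j-2}/2$ for all $j\ge2$. Then an average of $N$ independent copies deviates from its mean by more than $z$ with probability at most $2\exp(-Nz^2/(2\nu+2cz))$. Take $\nu=2\bar\theta^2$, $c=\bar\theta$ and $z=\xi\bar\theta$. ∎

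**Proof of Lemma 5.2:** Write $\theta=\theta(A)$. It is positive, since $f_{(k)}>0$ and fewer than $k$ nodes have been output. A successful walk from outside $A$ visits $F$ just before it first enters $A$. This proves the first claim.

The function $r_A^t$ vanishes off $F$, and $r_A^t\le r_A^T\le f$ for $t\le T$. For $x\notin A$, equation (2) with $S=A$ reads $f(x)=\mathbb E_xZ$. Hence $R\le\theta\le TR$. On $B$ we get $f\ge\epsilon R/(4T)\ge\epsilon\theta/(4T^2)$.

Now start at a node outside $A$ of score $\theta$, and split $Z$ at the first visit to $B$. The earlier terms sum to at most $\epsilon R/4\le\epsilon\theta/4$. By (2), the remaining terms have conditional mean at most $\max_Bf$. So $\theta\le\epsilon\theta/4+\max_Bf$. ∎

**Proof of Theorem 5.3:** Each phase outputs at least one node and estimates each node at most once. So there are at most $2\Delta k^2$ estimates. Apply Lemma 5.1 to each of them, conditionally on the past, with $\bar\theta=\eta\,\theta(A)$ and $\xi=\epsilon/(16\eta)$. With probability at least $9/10$, every estimate has error at most $\epsilon\,\theta(A)/16$, for the set $A$ current when it is made. Assume this event.

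Let $\theta$ be the current value of $\theta(A)$, and $\theta_0$ its value at the start of the phase. Since $\theta$ never increases, all errors in the phase are at most $\epsilon\theta_0/16\le\theta_0/32$. By Lemma 5.2,

$$\tfrac{27}{32}\theta_0\le M\le\tfrac{33}{32}\theta_0.$$

When $v$ is output we have $\theta\ge f(v)\ge M/2-\theta_0/32\ge\theta_0/3$. Therefore

$$f(v)\ge\max_Bf-\epsilon\theta_0/8\ge(1-\epsilon/4-3\epsilon/8)\,\theta\ge(1-\epsilon)\theta.$$

When step 3 ends a phase we have $\frac78\theta\le\max_Bf\le M/2+\theta_0/32\le\frac{35}{64}\theta_0$. So $\theta\le\frac58\theta_0$.

Suppose a node $x$ is first estimated when $\theta=\theta^*$. Lemma 5.2 gives $f(x)\ge\epsilon\theta^*/(4T^2)$. The $i$-th later phase starts with $\theta\le(5/8)^{i-1}\theta^*$, while $\theta\ge f(x)$ as long as $x\notin A$. Thus $x$ is estimated $O(\log(T/\epsilon))$ times. There are at most $2\Delta k$ such nodes, and each estimate takes at most $NT$ steps. ∎

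**Proof of Lemma 5.4:** By induction, $u^t$ lies in $[0,1]$ and is nondecreasing in both $t$ and $W$. Since $W$ grows with $A$, so does $S$. Every $u^t$ with $t\le T$ is supported in $S$, which gives the claim about probes.

A second induction shows that $u^t(x)+t\eta/T$ is at least the probability that a walk ignoring the labels visits $W$ within $t$ steps. So a walk from $x\notin S$ visits $W$ within $T$ steps with probability at most $\eta$. A successful walk from $x$ first meets $W$ at a node of $F$. Hence $f(x)\le\eta\,\theta(A)$.

Put $u=u^T$. Symmetry of the weights gives

$$\sum_xd(x)\,(u-Pu)(x)=0.$$

The function $u-Pu$ is at most 1 on $W$ and at most 0 off $S$. On $S\setminus W$ it is at most $-\eta/T$, because $u^{T-1}\le u$. Therefore

$$|S\setminus W|\le\sum_{x\in S\setminus W}d(x)\le\frac T\eta\sum_{x\in W}d(x)=O(kT/\eta).\qquad∎$$

**Proof of Lemma 6.1:** By (S2) and (F2), $f_{(k+1)}\ge V$ in every configuration. A node of score at most $2V/3$ therefore violates (1). By (F1), every valid answer contains at least $m/4$ candidates. By (S1), we may treat each probe as asking whether one site is switched.

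*(i)* Run the algorithm with all pockets empty, and let $\mu\le2V$ be the common candidate score. Suppose a returned candidate $v$ has at least $K/2$ pockets with an unexamined site. Switch one such site in each. The algorithm gives the same answer, but now

$$f(v)\le\mu-aK/2<(1-\epsilon)\mu.$$

The other skeleton trees contain at least $3m/4$ candidates, and these still score $\mu$. By (F2) the answer is invalid. So each of at least $m/4$ candidates has at least $K/2$ pockets examined in full, which takes $mKn/8$ probes.

*(ii)* Suppose the algorithm makes at most $Q$ probes. Let $Q_v$ count those that concern pockets of $v$. Under $\mathcal D$ the expected number of returned candidates is at least $0.225m$. At most $0.025m$ candidates have $\mathbb EQ_v>40Q/m$. So some candidate $v$ has $\mathbb EQ_v\le40Q/m$ and is returned with probability at least $0.2$.

Let $\gamma=50\kappa/\sqrt K\le1/4$. Let $\mathcal D'$ be like $\mathcal D$, except that the pockets of $v$ are filled with probability $1/2+\gamma$.

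*The algorithm barely notices the change.* The conditional law of an answer differs only for a new site in a pocket of $v$ whose $i<n$ previously examined sites were all unswitched. Under $\mathcal D$ and $\mathcal D'$, such a site is switched with respective probabilities

$$\alpha=\frac1{2n-i}\le\frac1n,\qquad \alpha'=\frac1{n/(1/2+\gamma)-i}\le\min\Big\{\frac3n,\frac34\Big\}.$$

We have $0\le\alpha'-\alpha\le4\gamma n\alpha\alpha'\le4\gamma\alpha'$. So the relative entropy of this answer, in nats, is at most

$$\frac{(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}\le\frac{192\gamma^2}n.$$

By the chain rule, the transcript under $\mathcal D$, including the algorithm's coins, has relative entropy at most $7680\gamma^2Q/(mn)$ from that under $\mathcal D'$. Suppose $Q\le c\,mKn/\kappa^2$ for a small absolute $c$. Then this is at most $1/200$, and Pinsker's inequality bounds the total variation distance by $0.05$. Thus $v$ is returned with probability at least $0.15$ under $\mathcal D'$.

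*The change makes $v$ invalid.* Let $\sigma=\kappa a\sqrt K$, and let $\mu$ be the mean candidate score under $\mathcal D$. A function of independent variables with bounded differences $c_p$ has variance at most $\sum_pc_p^2$ [6, Ch. 3]. So every candidate score has variance at most $\sigma^2$ under $\mathcal D'$.

We obtain $\mathcal D'$ from $\mathcal D$ by filling each empty pocket of $v$ with probability $2\gamma$, at a uniform site. By (S4), the mean of $f(v)$ becomes at most $\mu-\gamma Ka=\mu-50\sigma$. Candidates in the other trees keep mean $\mu$.

Put $y=\mu-20\sigma\le2V$. By Chebyshev's inequality, $f(v)\le y-10\sigma$ except with probability $1/400$. Likewise each candidate in another tree scores below $y$ with probability at most $1/400$. By Markov's inequality, fewer than $3m/16$ of them do so, except with probability $1/75$.

Hence with probability at least $0.98$, fact (F2) gives $f_{(k+1)}\ge y$ while

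$$f(v)\le y-10\epsilon V<(1-\epsilon)y.$$

The algorithm therefore fails with probability at least $0.13$ under $\mathcal D'$, a contradiction. ∎

**Proof of Lemma 6.2:** Property (S1) is immediate. For (S3), automorphisms of $H$ that permute the pockets act transitively on the candidates, and different skeleton trees meet only at the labels.

*Reduction to $H$.* Let $s^t(x)$ be the probability that the walk in $H$ from $x$ reaches $o$ within $t$ steps. Let $q^t(x)$ be the probability that it does so without using the loop of a switched site. Then

$$f^t(x^\pm)=\tfrac12\big(s^t(x)\pm q^t(x)\big).\tag{3}$$

Indeed, $f^t(x^+)+f^t(x^-)$ obeys the one-step recursion of $H$. The difference $f^t(x^+)-f^t(x^-)$ obeys it too, except that at a switched site the loop and the crossing edge cancel. Both equal 1 at $o$, and both vanish elsewhere at $t=0$.

*Two estimates.* Let $x$ have depth $i$. The function $2^{-\text{depth}}$ is harmonic at tree nodes other than leaves. At a leaf, one step raises its mean by $2^{-D}/6$. By induction on $t$,

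$$s^t(x)\le2^{-i}+t2^{-D}/6.\tag{4}$$

Until it hits $0$ or $D$, the depth moves as a walk on the integers that increases with probability $2/3$. That walk reaches $0$ from $i$ with probability $2^{-i}$. Conditioned on doing so, it has the opposite bias. It then takes mean time $3i$, and visits $D$ first with probability at most $2^{i-D}$. So for $0<i<D$,

$$\Pr\nolimits_x(\text{reach }o\text{ within }t\text{ steps, visiting no leaf})\ge2^{-i}\big(1-3i/t-2^{i-D}\big).\tag{5}$$

*Property (S2).* By (3), $q^T(x)\le f(x^+)\le s^T(x)$. For large $K$ we have $T2^{-D}=UT/(Kn)\le U/10$. So by (4), candidates score at most $1.1U$, and deeper nodes of $H^+$ score at most $0.6U$. A successful walk from $H^-$ passes through a leaf of $H^+$, so nodes of $H^-$ also score at most $0.6U$. For large $K$ and $T/i_1$, (5) gives $f(x^+)\ge0.9\cdot2^{-i}$ at all depths $i\le i_0$. This is (S2) with $V=0.9U$.

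For the last two properties, fill an empty pocket $p$ at a site $\ell$. By (3), the score of a candidate $v$ drops by exactly $\frac12\Pr_v(E)$. Here $E$ is the event that the walk in $H$ reaches $o$ within $T$ steps, having used the loop of $\ell$ and the loop of no other switched site.

*Property (S4).* Suppose $v$ owns $p$. Let $y$ be the root of $p$ and $y'$ its parent. We obtain $E$ in three stages.

1. *From $v$, reach $y$ within $T/4$ steps, avoiding $o$ and all leaves.* The walk on the integers never goes below its start with probability $1/2$. Its mean time to gain $\log K$ levels is $3\log K\le T/16$. So with probability at least $1/4$, our walk reaches depth $i_1$ within $T/4$ steps without leaving the subtree of $v$. Its first node at that depth is uniform among $K$ choices. This stage has probability at least $1/(4K)$.

2. *From $y$, use the loop of $\ell$ before reaching $y'$, and reach $y'$ within $T/2$ steps.* We use standard facts on electrical networks [14, Ch. 2], applied to the pocket together with the edge $yy'$. Let $R_{\rm eff}$ be the effective resistance between $\ell$ and $y'$. Hold $\ell$ at voltage 1 and $y'$ at voltage 0. The whole current $1/R_{\rm eff}$ crosses the unit edge $yy'$. So the voltage at $y$, which is the probability of hitting $\ell$ before $y'$, equals $1/R_{\rm eff}$.

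   The resistance is at most the energy of any unit flow. Spread a unit from $\ell$ uniformly over the leaves through the expander, with energy at most $1/\lambda$. Then send it up the tree, with energy at most $\sum_{j\ge0}2^{-j}=2$. Hence $R_{\rm eff}\le2+1/\lambda$. At $\ell$ the loop is taken with probability $1/3$, so it is used before $y'$ is reached with probability at least $\beta$.

   The mean time from $y$ to $y'$ is the total degree of the pocket, which is at most $9n$. This time exceeds $T/2$ with probability at most $18n/T\le\beta/2$. This stage has probability at least $\beta/2$.

3. *From $y'$, reach $o$ within $T/4$ steps, visiting no leaf.* By (5), the probability is at least
$$2^{-(i_1-1)}\big(1-12i_1/T-1/(2n)\big)\ge2^{-i_1}=U/K.$$

Such a walk visits no leaf outside $p$, so it lies in $E$ whatever the other pockets contain. By the strong Markov property, $\Pr_v(E)\ge\beta U/(8K^2)=2a$.

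*Property (S5).* Now let $v$ be any candidate. Let $\pi_\ell$ be the expected number of visits to $\ell$ in the first $T$ steps of the walk in $H$ from $v$. By (4),

$$\Pr\nolimits_v(E)\le\pi_\ell\,s^T(\ell)\le\pi_\ell\,T2^{-D}.$$

At each time, two nodes of equal depth below the same candidate are equally likely to hold the walk. This follows by induction, since the expanders are regular. So $\pi_\ell$ is constant on the $Kn$ leaves below each candidate, and we write $\pi_p$ for its value on pocket $p$.

Since $\sum_\ell\pi_\ell\le T$, we have $\pi_p\le T/(Kn)$ and $\sum_p\pi_p\le T/n$. Put $c_p=\pi_pT2^{-D}$. Every state of $p$ lowers $f(v)$ by an amount in $[0,c_p]$ compared with the empty state. So any change to $p$ moves $f(v)$ by at most $c_p$. Finally,

$$\sum_pc_p^2\le\frac{T^2}{Kn^2}\Big(\frac{UT}{Kn}\Big)^2=\Big(\frac{16T^2}{\beta n^2}\Big)^2Ka^2 .$$

As $T/n\le72/\beta$, this is (S5) with an absolute constant $\kappa$. ∎
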